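# Stochastic Scheduling on Unrelated Machines with Few Extra Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonpreemptive stochastic scheduling on unrelated machines with the total weighted completion time objective, the known performance guarantees grow linearly in the squared coefficient of variation Δ. We ask how much hardware removes this dependence. A policy gets several copies of each machine and is compared with an optimal adaptive policy that has one. Consider n independent jobs with release dates and arbitrary distributions of positive mean, and let Λ = max{4, min{n, 1+Δ}}. For every integer K ≥ 1, we obtain the guarantee O(1+Λ^{1/K}/K!) in polynomial time with O(K + log log Λ) copies. Thus O(log log Λ) copies give the guarantee Λ^{o(1)}, and O(√(log Λ/log log Λ)) copies give a constant. Fixed assignment policies need Ω(log Δ/log log Δ) copies for either goal. The main tool is a linear programming relaxation with random machine capacities.

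If jobs arrive online, and Δ and a lower bound on the means are known, the best ratio with c copies is Δ^{Θ(1/c)}, up to constant factors, once c exceeds a constant multiple of log log Δ. Finally, with release dates and machine eligibility restrictions, a guarantee independent of Δ requires Ω(log log Δ/log log log Δ) copies in polynomial time, even offline, unless NP ⊆ BPP.

*Keywords:* stochastic scheduling; unrelated machines; resource augmentation; linear programming relaxation

## 1. Introduction.

In the problem R | r_ij | E[Σ w_j C_j], each job j must be processed without interruption on one of m machines. On machine i it is available from time r_ij and takes a random time P_ij. A policy knows the distributions and learns a realization only by running the job. The goal is to minimize the expected total weighted completion time.

Skutella, Sviridenko, and Uetz [22] gave the first approximation algorithms for this problem. They round a time-indexed linear program and obtain the guarantee (3+Δ)/2+ε without release dates and 2+Δ+ε with them. Here Δ bounds Var[P_ij]/E[P_ij]². They also show that their relaxation and their class of policies each lose a factor Ω(Δ). So the theory says little about workloads in which a few jobs run far longer than expected.

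**Extra machines.** One unexpectedly long job holds up everything behind it. Faster machines shorten this delay only in proportion to their speed, whereas a spare machine lets the other jobs pass. We therefore use machine augmentation in the sense of Phillips et al. [19]. A policy *with c copies* has c identical copies of every machine. It is still nonpreemptive and runs every job exactly once. Its guarantee is measured against an optimal nonanticipatory policy on the original machines.

It is fairly easy to get a constant guarantee from the approach of [22] with O(log Δ/log log Δ) copies. Their relaxation bounds the expected number of jobs on a machine by one, so after independent rounding all c copies are busy with probability at most 1/c!. The question is whether adaptivity can do substantially better than this Poisson tail.

**Related work.** Guarantees linear in Δ go back to Möhring et al. [17] for identical machines. For unrelated machines, Gupta et al. [8] and Jäger [15] obtain such guarantees online. Balseiro et al. [4] prove additive bounds for static routing by means of information relaxations.

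Distribution-free multiplicative guarantees have been studied for identical machines and unit weights. Im et al. [14] achieve O(log² n + m log n). For Bernoulli jobs there are the Õ(√m) guarantee of Gupta et al. [7], the approximation scheme for boundedly many sizes of Antoniadis et al. [1], and the quasi-polynomial scheme of Hwang [13]. Moseley et al. [18] show that exact optimization is #P-hard. In queueing theory, additional servers are known to weaken the moment conditions for finite expected delay [20]. We know of no earlier worst-case analysis of extra machines for the unrelated machine problem.

**Table 1.** Bounds relative to an optimal policy with one copy of each machine. All upper bounds allow release dates.

| Policies | Copies | Ratio | Reference |
|---|---|---|---|
| Offline, polynomial time | 1 | 2+Δ+ε | [22] |
| Online, polynomial time | O(K + log log Λ) | O(Λ^{1/K}) | Theorem 2 |
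| Offline, polynomial time | O(K + log log Λ) | O(1+Λ^{1/K}/K!) | Theorem 3 |
| Offline, polynomial time | O(√(log Λ/log log Λ)) | O(1) | Theorem 3 |
| Fixed assignment | c ≤ Δ/4 | Ω(Δ/(4c)^c) | Theorem 4 |
| Online | c | Ω(Δ^{1/(8c)}) | Theorem 5 |
| Offline with release dates, polynomial time | c = o(log log Δ/log log log Δ) | more than Δ^{1/(2c+2)}, unless NP ⊆ BPP | Theorem 6 |

**Our contribution.** We show that a doubly logarithmic number of copies reduces the dependence on Δ from linear to subpolynomial. This is exponentially fewer than fixed assignment policies need. Since Λ ≤ max{4,n}, the bounds also apply when variances are infinite.

In §3 we derive a new lower bound. Call a job long if it exceeds a given horizon, and call the probability of this its risk. The total risk that a machine absorbs before its first long job is bounded by an exponential random variable. Relaxations such as that of [22] use only the mean of this variable. We use its lower tail: every policy must cope with the event, of probability about z, that a machine absorbs only risk z.

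In §4 we turn this into a policy. When long jobs have occupied several copies of a machine, the policy lowers the risk it will accept there and plans again. Each further lost copy essentially squares the accepted risk. The resulting capacities stochastically dominate those that the optimal policy faces anyway. This policy works online. In §5 we combine it with randomized rounding of a time-indexed relaxation to get the offline result. Section 6 contains the lower bounds, and §7 discusses running time and the gaps that remain.

**Parallel to stochastic matching.** Hidden thresholds of this kind are familiar from online matching with stochastic rewards [16, 12] and from scheduling with unreliable machines [5]. We also use truncated means as in stochastic knapsack [6], and geometric horizons as in Hall et al. [11]. The repeated squaring resembles balanced allocations [2], although our eligibility structure is arbitrary and offers no random choices.

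## 2. Notation and preliminaries.

Let J be the set of n jobs, with weights w_j > 0, and let M be the set of machines. Write w(G) for the weight of G ⊆ J. The times P_ij ≥ 0 are independent across jobs, and μ_ij := E[P_ij]. A pair (i,j) may be forbidden, which we express by μ_ij = ∞. Every job has an allowed machine, and Δ refers to allowed pairs only.

The time unit is chosen so that all μ_ij ≥ 1. As in [22, §6], a job of length zero frees its machine at once. Logarithms are binary.

A policy is *nonanticipatory*: its decisions depend only on the input, its own coins, and the observed past. An *online* policy is told the machines and Λ (or an upper bound on it) in advance, and learns the data of job j at time min_i r_ij. The benchmark is always an optimal nonanticipatory policy Π* that knows all jobs and has one copy of each machine. Its expected cost is OPT.

**Horizons.** Let a_ij := max{μ_ij, r_ij}. A pair is *admissible* for the horizon T if a_ij ≤ T. If Π* starts j on i at time S, put D_j := max{S, μ_ij}. Then D_j ≥ a_ij ≥ 1 and E[D_j] ≤ E[C_j]. Job j is *served by T* if D_j ≤ T. Define

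$$U(T):=\sum_j w_j\Pr[D_j>T].$$

The powers of two below D_j sum to less than 2D_j. Hence

$$w(J)\le \mathrm{OPT},\qquad \sum_{T=1,2,4,\dots}T\,U(T)\le 2\,\mathrm{OPT}.\tag{1}$$

**Lemma 1.** *Fix a machine i and a horizon T.*

*(a) Σ_j Pr[Π\* serves j on i by T] · E[min{P_ij,T}] ≤ 2T.*

*(b) If a set G of admissible jobs satisfies Σ_{j∈G} E[min{P_ij,T}] ≤ bT with b ≥ 1, then Σ_{j∈G} μ_ij ≤ 2bΛT.*

*Proof.* All jobs served on i except the last one finish by T, so their truncated lengths, including the last, sum to at most 2T. The decision to start a job is independent of its length. This gives (a).

Part (b) is immediate if n ≤ Λ. Otherwise E[P_ij²] ≤ Λμ_ij² ≤ ΛTμ_ij. From x − min{x,y} ≤ x²/(4y) we get E[min{P_ij,ΛT}] ≥ 3μ_ij/4. Therefore E[min{P_ij,T}] ≥ 3μ_ij/(4Λ). □

**Assignments.** Suppose we are given a set of jobs, sizes s_ij ∈ [0,η] for some permitted pairs, and a capacity b. A *fractional assignment* is a vector x ≥ 0 on these pairs with Σ_i x_ij ≤ 1 and Σ_j s_ij x_ij ≤ b. Its *loss* is Σ_j w_j(1 − Σ_i x_ij).

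**Lemma 2** (Shmoys and Tardos [21]). *In polynomial time one can assign a subset of the jobs along permitted pairs so that every machine has load at most b+η, and the unassigned weight is at most the minimum fractional loss.*

This is their rounding theorem, applied with a dummy machine on which job j has size 0 and cost w_j. We call the procedure Assign.

**Superposing policies.** A *partial* policy may leave a job unstarted, in which case its start time is S_j = ∞. It is *patient* if it never starts j on i before time a_ij. A patient policy that starts all jobs satisfies E[C_j] ≤ 2E[S_j]. All our policies are patient, so we only need to bound start times.

We will run several partial policies side by side, each with its own coins. Some of their starts may be declared *void* on the basis of the past. The first nonvoid start of a job is carried out. Every other start is simulated: the run concerned is handed a fresh sample of P_ij and proceeds as if the job were running.

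**Lemma 3.** *The runs in a superposition are independent, and each has the same law as when it is executed alone.*

*Proof.* Each run is determined by its coins and the durations handed to it. A real duration is used only once per job. So, given all coins and all durations generated earlier, the duration handed out at a start of j on i has the law of P_ij. The same conditional laws describe independent runs. □

**Clocks.** Fix a horizon T. A job is *long* if its processing time exceeds T, and *short* otherwise. For an admissible pair let

$$p_{ij}:=\Pr[P_{ij}>T]<1,\qquad v_{ij}:=\mathbb E[P_{ij}\mathbf 1\{P_{ij}\le T\}]/T .$$

Thus p_ij + v_ij = E[min{P_ij,T}]/T. The *hazard* of the pair is −ln(1−p_ij). It is at least p_ij, and it is at most 2p_ij when p_ij ≤ 1/2.

Consider an adaptively chosen sequence of jobs on one machine, up to its first long job. We can generate their durations from a *clock* ξ, an exponential variable of mean one. A job is declared long if the total hazard of the sequence, including its own, is at least ξ. Its duration is then an independent sample from the corresponding conditional law. By memorylessness, each job is long with probability p_ij given everything generated before it. So this construction has the correct law. It remains correct with independent clocks for several sequences, and with a horizon that changes along a sequence.

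## 3. An LP relaxation with random capacities.

Fix G ⊆ J, a horizon T, and a *tolerance* κ_i ∈ [0,1] for each machine. The following program has a variable x_ij ≥ 0 for each admissible pair with j ∈ G and κ_i > 0:

$$
\begin{aligned}
F(\kappa):=\min\ &\sum_{j\in G}w_j\Big(1-\sum_i x_{ij}\Big)\\
\text{s.t. }&\sum_i x_{ij}\le 1&&\text{for all }j\in G,\\
&\sum_j \min\{1,\;p_{ij}/\kappa_i+v_{ij}\}\,x_{ij}\le 5&&\text{for all } i \text{ with }\kappa_i>0 .
\end{aligned}\tag{2}
$$

The function F is nonincreasing in every κ_i. For fixed small tolerances, F(κ) can be much larger than U(T). It is a lower bound on average, however, if small tolerances are rare enough.

**Theorem 1.** *Let 1 = z_0 > z_1 > … > z_L > 0. Let the κ_i be independent random variables with values in {z_0,…,z_L,0} such that*

$$\Pr[\kappa_i\le z_\ell]\le z_\ell/2\quad(1\le \ell\le L),\qquad \Pr[\kappa_i=0]\le\delta .\tag{3}$$

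*Then E[F(κ)] ≤ U(T) + δ·w(G).*

*Proof.* Run Π*, generating the durations of the jobs it serves on machine i by T from a clock ξ_i. This is possible because it is known at the start of a job whether it is served, and no served job can follow a long one.

Independently of the run, mark each machine with probability δ. Let κ′_i = 0 if i is marked. Otherwise let κ′_i be the smallest z_ℓ that is at least ξ_i, or 1 if there is none. The κ′_i are independent, Pr[κ′_i = 0] = δ, and

$$\Pr[\kappa_i'\le z_\ell]\ge 1-e^{-z_\ell}\ge z_\ell/2 .$$

By (3), κ stochastically dominates κ′. Thus E[F(κ)] ≤ E[F(κ′)].

For κ′_i > 0 define

$$x_{ij}:=\Pr[\Pi^*\text{ serves } j\text{ on } i\text{ by }T\mid\kappa'].$$

Write x_ij = x⁻_ij + x⁺_ij according to whether j is short or long. We check the machine constraint in three parts.

First, at most one job served on i is long. Hence Σ_j x⁺_ij ≤ 1.

Second, the short jobs served on i have total hazard less than ξ_i. Hence

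$$\sum_j p_{ij}x^-_{ij}\le \mathbb E[\xi_i\mid\kappa']=\mathbb E[\xi_i\mid\kappa'_i]\le 2\kappa'_i .$$

For the last step, ξ_i ≤ κ′_i if 0 < κ′_i < 1, and E[ξ_i | ξ_i > z_1] = 1+z_1 ≤ 2.

Third, the short jobs served on i have total duration at most 2T in every realization. Given the clocks and marks, the event that j is served on i and is short does not depend on the sample used for its short duration. That sample has mean at least Tv_ij. Taking conditional expectations yields Σ_j v_ij x⁻_ij ≤ 2.

The left-hand side of the machine constraint is therefore at most 1+2+2. So x is feasible for κ′. Its expected loss counts the jobs that are not served and those served on marked machines. This is at most U(T) + δ·w(G). □

## 4. From the relaxation to an online policy.

**Theorem 2.** *For every integer K ≥ 1 there is a patient randomized online policy for R | r_ij | E[Σ w_j C_j] that uses O(K + log log Λ) copies of each machine and has expected cost O(Λ^{1/K})·OPT. Its running time is polynomial in K and the input size.*

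Let Γ ≥ 2 be the least power of two that is at least Λ^{1/(3K)}. It suffices to prove the guarantee O(Γ³). For the rest of this section we enlarge Λ to Γ^{3K}. This preserves Lemma 1 and the order of K + log log Λ.

The policy superposes a simple fallback with one main procedure for each range of time scales.

**The fallback.** Policy Queue uses one copy of each machine. At each time T = 1, 2, 4, … it calls Assign on the jobs it has not yet selected. The permitted pairs are the admissible ones, the sizes are E[min{P_ij,T}]/T, and the capacity is 2. Each selected job receives the label τ_j := T and joins a first-in-first-out queue on its machine. The labels are deterministic. Here and below, jobs that have not yet arrived have no admissible pair and count as unassigned.

**Lemma 4.** *We have Σ_j w_j τ_j ≤ 3·OPT. The expected start time of j under Queue is at most 13Λτ_j.*

*Proof.* By Lemmas 1(a) and 2, the jobs with τ_j > T have weight at most U(T). Since τ_j = 1 + Σ_{T<τ_j} T, the first claim follows from (1).

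Each call puts load at most 3 on a machine. By Lemma 1(b), it adds expected work at most 6ΛT. So the work added up to time τ_j has expectation at most 12Λτ_j. □

**The main procedure.** Set

$$H:=6K,\quad N:=24\Gamma,\quad \eta:=N^{-2},\quad A:=22H,\quad L:=\lceil\log\log\Lambda\rceil,$$

and let z_0 := 1 and z_ℓ := 2^{−2^ℓ}/A for 1 ≤ ℓ ≤ L.

For B ∈ {1, Λ, Λ², …}, procedure Throttle(B) works on the set G_B := {j : τ_j ≥ B}. Membership in this set can be decided online from time B on. Initially all jobs of G_B are *pending*.

On every machine the procedure has one queue copy and 6A+L working copies. The working copies are used in order, each until it is *retired*. The first 6A have tolerance 1, and the others have tolerances z_1,…,z_L. The tolerance κ_i of machine i is that of its current copy, or 0 if all are retired.

There are phases k = 0,…,H−1 with horizons T_k := BΓ^k. Put T_H := BΓ^H = Λ²B. Phase k occupies the interval [2NT_k, 4NT_k] and consists of N rounds of length 2T_k. Within a phase, the terms long and admissible and the numbers p_ij, v_ij refer to T_k.

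> **Throttle(B), phase k.** Every pending job independently picks one of the N rounds uniformly at random. In each round:
>
> 1. Call Assign on the jobs that picked this round. Permit the admissible pairs with κ_i > 0. Use the sizes s_ij = min{η, p_ij/κ_i + v_ij} and the capacity 10/N.
> 2. An assigned job with s_ij = η is *bulky*. It joins the first-in-first-out queue on the queue copy of its machine and is no longer pending.
> 3. The other assigned jobs are *regular*. Process them one after another on the current copy of their machine, but start none later than T_k after the beginning of the round. A job that is started is no longer pending.
> 4. If a regular job turns out to be long, retire its copy.

By the end of a round, every regular job that was started has either finished or is known to be long. The procedure is therefore nonanticipatory, and it is patient. Jobs that remain pending wait for the next phase.

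By Lemma 2, a round assigns total size at most 11/N to a machine. Consequently a machine receives at most 11N² bulky jobs per phase, and its regular jobs in one round satisfy

$$\sum_j (p_{ij}/\kappa_i+v_{ij})\le 11/N .\tag{4}$$

The tolerances of different machines are dependent, because losing a copy shifts work elsewhere. The next lemma bounds them by independent variables.

**Lemma 5.** *Generate the durations on each working copy from a clock of its own. There are independent variables κ̄_i, determined by these clocks, that satisfy (3) with δ = Λ^{−2} and such that κ_i ≥ κ̄_i throughout the run.*

*Proof.* Regular jobs have p_ij ≤ η ≤ 1/2. By (4), a round at tolerance z uses hazard at most 22z/N. There are HN rounds, so a machine uses total hazard at most Az at tolerance z.

It follows that a machine can leave tolerance z_0 only if its first 6A clocks sum to at most A. For ℓ ≥ 1, it can leave tolerance z_ℓ only if the clock of that copy is at most Az_ℓ. Let κ̄_i be z_ℓ for the first ℓ whose condition fails, and 0 if none fails. Then κ_i ≥ κ̄_i at all times, and the κ̄_i are independent.

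The first condition has probability at most

$$A^{6A}/(6A)!\le (e/6)^{6A}\le 1/(8A)=z_1/2.$$

Condition ℓ ≥ 1 has probability at most Az_ℓ, and

$$(z_\ell/2)\cdot Az_\ell=2^{-2^{\ell+1}}/(2A).$$

Induction gives Pr[κ̄_i ≤ z_ℓ] ≤ z_ℓ/2 for 1 ≤ ℓ ≤ L. One more step gives Pr[κ̄_i = 0] ≤ 2^{−2^{L+1}} ≤ Λ^{−2}. □

Let J_k be the set of jobs pending at the beginning of phase k, and let J_H be the set pending at the end. Put W_k := E[w(J_k)].

**Lemma 6.** *For 0 ≤ k < H,*

$$W_{k+1}\le U(T_k)+\Lambda^{-2}w(G_B)+W_k/(2\Gamma).$$

*Proof.* A job stays pending if Assign leaves it out, or if it is regular and its turn comes too late.

For the first case, condition on all clocks and on J_k. The rounds picked in phase k are still independent and uniform. Fix an optimal solution x of (2) for G_B, T_k and κ̄.

For a round t and a machine i with κ̄_i > 0, let

$$y_{it}:=\sum_{j\in J_k\text{ picks }t}\min\{\eta,\;p_{ij}/\bar\kappa_i+v_{ij}\}\,x_{ij}.$$

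Restrict x to the jobs of round t and to the machines with y_it ≤ 10/N. Since κ ≥ κ̄, this restriction is a fractional assignment for the call in round t, whatever happened in earlier rounds.

Suppose that j picks t. Its own contribution to y_it is at most η ≤ 1/N. The contribution of the other jobs has mean at most 5/N and variance at most 5η/N. Chebyshev's inequality gives

$$\Pr[y_{it}>10/N\mid j\text{ picks }t]\le\frac{5\eta/N}{(4/N)^2}\le\frac1N .$$

So the losses of the N restrictions sum, in expectation, to at most F(κ̄) + w(J_k)/N. Now remove the conditioning and apply Lemma 2, Lemma 5 and Theorem 1. The expected weight left out by Assign is at most U(T_k) + Λ^{−2}w(G_B) + W_k/N.

For the second case, condition instead on the observed history up to the assignment in a round. A regular job is too late only if the lengths of its predecessors, each truncated at T_k, sum to at least T_k. By (4) and Markov's inequality, this has probability at most 11/N.

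The lemma follows because 12/N = 1/(2Γ). □

Multiply the inequality of Lemma 6 by T_{k+1} and sum over k. With W_0 = w(G_B) and Σ_{k≤H} T_k ≤ 2Λ²B, we obtain

$$Y_B:=\sum_{k=0}^{H}T_kW_k\;\le\;6B\,w(G_B)+2\Gamma\sum_{k<H}T_k\,U(T_k).\tag{5}$$

*Proof of Theorem 2.* Superpose Queue and all runs Throttle(Λ^g), g ≥ 0. Only finitely many of them contain a job. Each machine has one copy for Queue and four pools of 6A+L+1 copies. Run g uses pool g mod 4. This makes O(K + log log Λ) copies.

Let E_iB be the time by which Throttle(B) has finished its last phase and all its jobs on machine i, real or simulated. Declare all starts of Throttle(B) on i void if E_iB′ > B for some earlier run B′ of the same pool. Then no two runs ever compete for a copy.

In phase k, the regular jobs on a machine have total mean at most 22ΛT_k, by (4) and Lemma 1(b). The bulky jobs have total mean at most 11N²T_k. Since N² = O(Λ), it follows that E[E_iB] = O(Λ³B). The earlier runs of the same pool have B′ = Λ^{−4}B, Λ^{−8}B, and so on. By Markov's inequality, the starts of run B on a given machine are void with probability O(1/Λ). By Lemma 3, this event is independent of run B and of Queue.

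Fix a job j, and choose B with B ≤ τ_j < ΛB. Let S_j^B be its start time in Throttle(B). The job really starts no later than under Queue. It also starts no later than S_j^B unless that start is void. Lemma 4, independence and concavity of the minimum give

$$\mathbb E[S_j]\le \mathbb E[\min\{S_j^B,\,13\Lambda\tau_j\}]+O(\tau_j).\tag{6}$$

Suppose j stops being pending in phase k. If it is regular, it starts by time 4NT_k. If it is bulky, it waits in addition for queued jobs of total mean at most 22N²T_k. No assignment depends on the durations of these jobs. In both cases its conditional expected start time is at most 23N²T_k. If j is still pending at the end, we use 13Λτ_j ≤ 13T_H.

Summing (6) over all jobs therefore yields

$$\sum_j w_j\mathbb E[S_j]\le 23N^2\sum_B Y_B+O\Big(\sum_j w_j\tau_j\Big).$$

We have Σ_B B·w(G_B) ≤ 2Σ_j w_jτ_j ≤ 6·OPT. Each power of Γ is the horizon of a phase in at most two runs. So (1) and (5) give Σ_B Y_B = O(Γ)·OPT. The total cost is O(N²Γ)·OPT = O(Γ³)·OPT. The running time is discussed in §7. □

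## 5. Knowing the jobs in advance.

Offline, we can plan all time scales together. Most jobs can then be started by independent rounding as in [22], and Theorem 2 is needed only for the exceptions.

**Theorem 3.** *For every integer K ≥ 1 there is a randomized policy for R | r_ij | E[Σ w_j C_j] that uses O(K + log log Λ) copies of each machine and has expected cost O(1+Λ^{1/K}/K!)·OPT. Its running time is polynomial in K and the input size. In particular, O(√(log Λ/log log Λ)) copies suffice for an absolute constant guarantee.*

*Proof.* We use a geometric version of the time-indexed relaxation of [22]. Let k* be the least integer with 2^{k*} ≥ Σ_j max{a_ij : a_ij < ∞}. Introduce variables y_ijk ≥ 0 for 0 ≤ k ≤ k* and a_ij ≤ 2^k:

$$
\begin{aligned}
\min\ &\sum_{i,j,k}w_j2^k y_{ijk}\\
\text{s.t. }&\sum_{i,k}y_{ijk}=1&&\text{for all }j,\\
&\sum_j\sum_{k'\le k}y_{ijk'}\,\mathbb E[\min\{P_{ij},2^k\}]\le 2^{k+1}&&\text{for all }i,k .
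\end{aligned}\tag{7}
$$

Let y_ijk be the probability that Π* runs j on i and min{⌈log D_j⌉, k*} = k. This is feasible, by Lemma 1(a) for k < k* and by the choice of k* otherwise. So the optimum of (7) is at most 2·OPT.

Solve (7) and consider the following partial policy with 6K copies. Each job independently picks a pair (i,k) with probability y_ijk. During [2^k, 2^{k+1}) it waits for a free copy of i, and no copy idles while a job is waiting for it. If the job has not been started by the end of this interval, it is abandoned.

If j is abandoned, all 6K copies were busy throughout the interval with other jobs that picked a pair (i,k′) with k′ ≤ k. Truncate the lengths of all such jobs at 2^k and divide by 2^k. Their sum must be at least 6K. It is a sum of independent [0,1] variables with mean at most 2. By the Chernoff bound, j is abandoned with probability at most (2e/(6K))^{6K} ≤ 1/K!.

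Superpose this policy with that of Theorem 2. By Lemma 3,

$$\sum_j w_j\mathbb E[S_j]\le 4\,\mathrm{OPT}+\frac{1}{K!}\,O(\Lambda^{1/K})\,\mathrm{OPT}.$$

The second term is O(OPT) once (K!)^K ≥ Λ. This holds for some K = O(√(log Λ/log log Λ)). □

## 6. Limits of machine augmentation.

All jobs in this section are *Q-jobs*. On each allowed machine, a Q-job has length Q with probability 1/Q, in which case we call it long, and length 0 otherwise. Its mean is 1 and its squared coefficient of variation is Q−1.

We first show that Theorems 2 and 3 cannot be proved with fixed assignments, or with (7) as the only lower bound. A fixed assignment policy commits each job to a machine at time zero, but may choose the copy and the order adaptively. The instance is adapted from [22, Theorem 7].

**Theorem 4.** *Let Δ+1 be a multiple of 4 and let c ≤ (Δ+1)/4. There is an instance on which every fixed assignment policy with c copies costs at least Δ(4c)^{−c}/8 times OPT. There is also an instance on which every policy with c copies costs at least that factor times the optimum of (7).*

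*Proof.* Let Q = Δ+1. Take m identical machines and n = mQ/2 Q-jobs of unit weight. Under a fixed assignment, at least n/2 jobs are not among the first Q/4 started on their machine. Such a job cannot start before time Q if c of those first jobs are long. This has probability at least

$$\binom{Q/4}{c}Q^{-c}(1-1/Q)^{Q/4}\ge (4c)^{-c}/2 .$$

So the expected cost is at least nQ(4c)^{−c}/4.

For large m, list scheduling starts all jobs at time zero except with probability e^{−Ω(m)}. Then OPT ≤ 2n, which proves the first claim. For m = 1, every policy is a fixed assignment policy, and y_1j0 = 1 is feasible for (7) with value n. □

Next we show that the exponent in Theorem 2 has the right order. The proof uses the halving construction of Azar et al. [3].

**Theorem 5.** *For all integers c, Δ ≥ 1, every randomized online policy with c copies has ratio at least Δ^{1/(8c)}/6 on some instance with release dates and forbidden pairs. This holds regardless of running time.*

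*Proof.* Put Q = Δ+1, h = 8c and R = Q^{1/h}. Let M_0 consist of 2^hZ machines, where Z is large and even. For 0 ≤ l < h, let M_{l+1} be a uniformly random half of M_l. Batch l consists of n_l = Q|M_l|/4 Q-jobs. They arrive at time R^l, have weight 1/(n_lR^l), and are allowed on M_l.

A policy that knows the instance runs batch l greedily on M_l ∖ M_{l+1}. This set has twice as many machines as the expected number of long jobs. So the whole batch starts on arrival, except with probability e^{−Ω(|M_l|)}. For large Z we get OPT ≤ 3h.

Consider an online policy, and let f_l be the expected fraction of batch l that it starts before time R^{l+1}. In expectation, f_l|M_l|/4 of these jobs are long. Given the history before R^{l+1}, the set M_h is a uniformly random Z-subset of M_l. Thus in expectation f_lZ/4 of these long jobs run on M_h.

All these jobs, for all l, are still running at time Q. Hence Σ_l f_l ≤ 4c = h/2. The expected cost is at least Σ_l (1−f_l)R ≥ hR/2, and some fixed choice of the sets attains this. □

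By Theorems 2 and 5, Θ(log Δ) copies are necessary and sufficient for a constant online ratio. Offline, any obstacle must be computational, since Π* itself needs only one copy. We show that there is one.

**Theorem 6.** *There is a constant γ > 0 with the following property. Fix a sufficiently large Δ and an integer c with 1 ≤ c ≤ γ·log log Δ/log log log Δ. Unless NP ⊆ BPP, no randomized policy with c copies that is executable in polynomial time has guarantee Δ^{1/(2c+2)} on all instances with release dates, forbidden pairs, and squared coefficients of variation at most Δ.*

We use the case of two colors and edges of size four in Guruswami and Lee [9, Theorem 1.1]. There is a constant α_0 such that, for every fixed ε ∈ (0,1/2], it is NP-hard to distinguish between two kinds of edge-weighted 4-uniform hypergraphs:

- those with a 2-coloring in which no edge is monochromatic;
- those in which every vertex set of density at least ε contains at least an ε^{α_0} fraction of the edge weight.

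A *system* (V,ν) is a weighted family of nonempty subsets of V, called edges, in which the edges through any vertex weigh at most 1/|V|. Its total weight is thus at most 1. Write ν(X) for the weight of the edges contained in X.

**Lemma 7.** *There is a constant α such that, for every power of two t ≥ 2 and every β\* > 0, it is NP-hard to distinguish the following cases for systems with edges of size at most t².*

*Yes: V has a t-coloring in which every edge contains all colors.*

*No: for every β ∈ [β\*, 1/2], every set X of density at least β has ν(X) ≥ β^{αt⁴}.*

*Proof.* Apply the reduction of [9] to the same formula for ε = 2^{−s}, s = 2,…,s*, where s* is a large constant. Normalize each total weight to 1. Discard the edges through vertices of degree above 4/(ε|V_s|). There are at most ε|V_s| such vertices. Multiply the remaining weights by ε/4. This gives systems (V_s,ν_s). In the No case, sets of density at least 2ε contain weight at least ε^{α_0+2}.

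Let V = V_2×…×V_{s*}. Put a copy of the sth system on every line in direction s, with weights multiplied by 2^{−s}|V_s|/|V|. The result is a system (V,ν). In the Yes case, adding the colors of the coordinates modulo 2 leaves no edge monochromatic.

In the No case, let X have density at least β, and choose ε = 2^{−s} in (β/8, β/4]. At least a β/2 fraction of the lines in direction s meet X in density at least β/2. Therefore ν(X) ≥ (β/2)·ε^{α_0+3} ≥ β^α, where α := 4α_0+16.

To get more colors we use the hypergraph composition of Erdős and Lovász, which Guruswami et al. [10] apply to a different scheduling problem. Let ν_1 = ν. An edge on V×V^r is formed from an edge e of ν and an edge f_u of ν_r for each u ∈ e. It is the set ⋃_{u∈e} {u}×f_u, and its weight is the product of the weights of e and the f_u. This defines a system ν_{r+1} with edges of size at most 4^{r+1}. In the Yes case, every edge contains all 2^{r+1} colors of the product coloring.

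In the No case, suppose that ν_r has the density property with exponent α_r. If X has density at least β, then at least a β/2 fraction of the vertices u ∈ V have a fiber of density at least β/2. Hence

$$\nu_{r+1}(X)\ge(\beta/2)^{\alpha+4\alpha_r}\ge\beta^{2\alpha+8\alpha_r}.$$

So we may take α_r = α·10^{r−1}, which is at most αt⁴ for t = 2^r. Each step doubles the smallest admissible β, and we compensate by the choice of s*. For fixed t and β*, the construction has polynomial size. □

*Proof of Theorem 6.* Let R = ⌊Δ^{1/(c+1)}⌋ and Q = R^{c+1} ≤ Δ. Let t be the least power of two with 2^t ≥ 1 + log Δ, so that c ≤ t = O(log log Δ). Define

$$g(\beta):=(\beta/2)^{\alpha t^4+t^2},\qquad \beta_0:=1,\qquad \beta_{l+1}:=\frac{g(\beta_l)}{32c(c+1)},\qquad \rho:=g(\beta_c).$$

Each step multiplies log(2/β_l) by at most t^{O(1)}. For small enough γ this gives log(1/ρ) ≤ t^{O(c)} ≤ √(log Δ).

Take a system (V,ν) from Lemma 7 with β* = β_c/2. The machine set is M = V×{1,…,Z}, where Z is a sufficiently large constant multiple of 4(c+1)|V|. Call {u}×{1,…,Z} the *cloud* of u.

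For l = 0,…,c, batch l is generated by n_1 := Q|M|/(4(c+1)) independent trials. A trial picks an edge with probability equal to its weight, and nothing with the remaining probability. If it picks e, it creates a Q-job with release date R^l and weight R^{−l}. The job is allowed on one independently and uniformly chosen machine from the cloud of each u ∈ e. Let n_0 := (c+1)n_1 be the total number of trials.

*Yes case.* We use a rule modeled on Vöcking's asymmetric allocation [23]. Designate one vertex of each color in every edge. At the release dates, take the jobs one at a time in trial order. Start each on the free machine of lowest color among its t designated machines. If none is free, postpone the job.

Put b_s := 2^{−2^{s−1}}, so that b_1⋯b_{s−1} = 2b_s. Call the state *good* if, for every s, at most a b_s fraction of each cloud of color s is occupied. In a good state, the next trial occupies a machine in a given cloud of color s with probability at most 2b_s/(Q|V|). Over all trials these probabilities sum to at most b_sZ/2. By the Chernoff bound, the state ever ceases to be good with probability at most |V|e^{−b_tZ/6} ≤ 1/Q.

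In a good state, a trial produces a postponed job with probability at most b_1⋯b_t = 2^{1−2^t} ≤ 1/Q. So each trial does so with probability at most 2/Q.

From time 2Q on, run the postponed jobs on their machines of color 1, in reverse trial order. The machines drawn in later trials are independent of whether a given job is postponed. Each such trial draws that job's machine with probability at most 1/|M|. So a postponed job has conditional expected completion time at most 2Q + Q/4 + 1 ≤ 3Q.

Jobs started on release contribute at most 2 per trial in expectation. Averaged over the random instance, we get E[OPT] ≤ 8n_0.

*No case.* Let X ⊆ M have density at least β_l. At least a β_l/2 fraction of the clouds meet X in density at least β_l/2. So with probability at least g(β_l), a trial creates a job *confined* to X, meaning that all its allowed machines lie in X.

Batch l contains fewer than g(β_l)n_1/2 such jobs with probability at most e^{−ρn_1/8} ≤ e^{−|M|}. By a union bound, with probability at least 19/20 this happens for no l and no X. Fix such an instance and any policy with c copies.

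Let X_l be the set of machines on which at least l long jobs are started before time R^l. Then X_0 = M. Long jobs started before time Q all overlap, so a machine has at most c of them. In particular X_{c+1} is empty.

Call a job of batch l *late* if it is not started before R^{l+1}. Suppose that X_l has density at least β_l and that batch l has fewer than ρn_1/4 late jobs. Then at least g(β_l)n_1/4 jobs confined to X_l are started in [R^l, R^{l+1}).

The set X_l is determined before batch l is released. So these jobs, taken in starting order, are long independently with probability 1/Q. Except with probability e^{−Ω(ρ|M|/c)}, at least g(β_l)n_1/(8Q) of the first ⌈g(β_l)n_1/4⌉ of them are long. Each long one puts its machine into X_{l+1}, and no machine receives more than c. Hence X_{l+1} has density at least β_{l+1}.

This cannot continue through l = c. So with probability at least 9/10 overall, some batch has at least ρn_1/4 late jobs. The cost is then at least Rρn_0/(4(c+1)).

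*Conclusion.* Suppose that a policy with the stated guarantee exists. Generate the instance and simulate the policy once. In the Yes case the expected cost is at most 8n_0Δ^{1/(2c+2)}. The bound in the No case exceeds this by a factor of at least

$$\frac{\Delta^{1/(2c+2)}\,2^{-\sqrt{\log\Delta}}}{64(c+1)},$$

which is at least 10 for large Δ. By Markov's inequality, comparing the simulated cost with the No bound decides the problem of Lemma 7 with error at most 1/10. □

## 7. Running time and remaining gaps.

The policies need the values μ_ij, Pr[P_ij > T] and E[min{P_ij,T}], together with samples of P_ij for simulated starts. These are available when the distributions are given explicitly. Otherwise we count each as one oracle call.

Queue has selected every job by the horizon 2^{k*} of §5, so there are polynomially many horizons and runs. Each run has HN = O(KΓ) rounds, where Γ = O(n). Each round makes one call to Assign. The clocks and the program (2) occur only in the analysis. We have not optimized constant factors, and those in the number of copies are large.

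Two questions remain open. Offline, the number of copies needed for a constant guarantee in polynomial time is at most O(√(log Δ/log log Δ)) and, unless NP ⊆ BPP, at least Ω(log log Δ/log log log Δ). The lower bound uses release dates. Second, we do not know whether the additive term log log Λ in Theorems 2 and 3 can be removed. Theorem 6 rules out the guarantee Δ^{o(1)} for every constant number of copies, but it leaves room for Δ^{O(1/c)}.

## References

[1] Antoniadis A, Hoeksma R, Schewior K, Uetz M (2025) Stochastic scheduling with Bernoulli-type jobs through policy stratification. arXiv:2505.03349.

[2] Azar Y, Broder AZ, Karlin AR, Upfal E (1999) Balanced allocations. *SIAM J. Comput.* 29:180–200.

[3] Azar Y, Naor J, Rom R (1995) The competitiveness of on-line assignments. *J. Algorithms* 18:221–237.

[4] Balseiro SR, Brown DB, Chen C (2018) Static routing in stochastic scheduling: Performance guarantees and asymptotic optimality. *Oper. Res.* 66:1641–1660.

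[5] Crutchfield C, Dzunic Z, Fineman JT, Karger DR, Scott J (2008) Improved approximations for multiprocessor scheduling under uncertainty. arXiv:0802.2418.

[6] Dean B, Goemans MX, Vondrák J (2008) Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33:945–964.

[7] Gupta A, Moseley B, Zhou R (2023) Minimizing completion times for stochastic j\obs via batched free times. *Proc. SODA 2023*.

[8] Gupta V, Moseley B, Uetz M, Xie Q (2020) Greed works: Online algorithms for unrelated machine stochastic scheduling. *Math. Oper. Res.* 45:497–516.

[9] Guruswami V, Lee E (2018) Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38:547–599.

[10] Guruswami V, Ren X, Tang S (2026) Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590.

[11] Hall LA, Schulz AS, Shmoys DB, Wein J (1997) Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Math. Oper. Res.* 22:513–544.

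[12] Huang Z, Zhang Q (2020) Online primal dual meets online matching with stochastic rewards: Configuration LP to the rescue. *Proc. STOC 2020*.

[13] Hwang J (2026) A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.

[14] Im S, Moseley B, Pruhs K (2015) Stochastic scheduling of heavy-tailed jobs. *Proc. STACS 2015*.

[15] Jäger S (2022) An improved greedy algorithm for stochastic online scheduling on unrelated machines. arXiv:2208.06815.

[16] Mehta A, Panigrahi D (2012) Online matching with stochastic rewards. *Proc. FOCS 2012*.

[17] Möhring RH, Schulz AS, Uetz M (1999) Approximation in stochastic scheduling: The power of LP-based priority policies. *J. ACM* 46:924–942.

[18] Moseley B, Pruhs K, Uetz M, Zhou R (2026) Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.

[19] Phillips CA, Stein C, Torng E, Wein J (2002) Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32:163–200.

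[20] Scheller-Wolf A, Sigman K (1997) Delay moments for FIFO GI/GI/s queues. *Queueing Systems* 25:77–95.

[21] Shmoys DB, Tardos É (1993) An approximation algorithm for the generalized assignment problem. *Math. Programming* 62:461–474.

[22] Skutella M, Sviridenko M, Uetz M (2016) Unrelated machine scheduling with stochastic processing times. *Math. Oper. Res.* 41:851–864.

[23] Vöcking B (2003) How asymmetry helps load balancing. *J. ACM* 50:568–589.
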